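# Integrating Heterogeneous Summary Statistics under Arbitrary Link Mappings: A Sharp Threshold on the Number of Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence density (CD) estimator combines the individual data of one study with the estimates and covariance matrices reported by $K$ others. Yu et al. (2026) proved that it matches the individual participant data (IPD) estimator when $K$ is fixed, the sample sizes are comparable, and the study parameters are smooth, jointly full-rank functions of a common parameter. We remove these requirements and determine how large $K$ may then be. Each study must follow a correctly specified regular model of bounded dimension, with a compact parameter set and uniform moment and identifiability bounds. The link mappings are arbitrary. If every study has at least $n$ observations and $K/n$ is small, the two estimators differ by $O_p\{K^{7/4}(\log 2K)^{1/4}/\sqrt n\}$ in information distance. For studies of equal size, they are asymptotically equivalent uniformly over all links if and only if $K^7\log K=o(n^2)$. Beyond this threshold, no rule that sees the summaries but not the external densities can reproduce the IPD estimator uniformly. We also give a better bound for links of low effective dimension, and a distributed algorithm that reaches the same accuracy when the local samples are large enough.

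**Keywords:** heterogeneous auxiliary information, confidence density, link mapping, diverging number of studies, distributed inference

## 1. Introduction

When individual records cannot be shared, evidence is pooled from summary statistics, and one wants to know whether the pooled answer is the one the records would have given. Lin and Zeng (2010) showed that it is, to first order, for a common parameter with study-specific nuisance parameters. Liu et al. (2015) allowed study $k$ to identify only a smooth function $\xi_k(\theta)$ of the full parameter, called its link mapping. Yu et al. (2026, Theorem 2) added an internal study whose records are available. They assume a fixed number of studies, limiting sample proportions in $(0,1)$, three times differentiable links, and a nonsingular pooled information matrix.

Several common forms of heterogeneity violate these assumptions.

**Case 1 (Nonsmooth links).** A study may identify $\max(\theta_1,0)$, or the effects may obey order restrictions. Remark 1 of Yu et al. (2026) treats such a link by making its value an additional free parameter, which discards the information carried by the link.

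**Case 2 (Singular links).** In mediation analysis a study may identify only $\theta_1\theta_2$. The Jacobian can then lose rank at or near the true value.

**Case 3 (Unknown pattern of heterogeneity).** The study effects may take a few common values, with the grouping unknown. The parameter space is then a union of subspaces whose number grows quickly with $K$.

Earlier theory covers parts of this ground. For smooth parametrizations, the number of studies may grow with the total sample size $N$ (Zhang et al., 2013). Gu and Chen (2022) estimate a common parameter efficiently for $K=o(N^{1/2})$, and for $K=o(N^{2/3})$ after local bias correction. He et al. (2016) and Cai et al. (2022) treat particular sparsity penalties. Limit theory for constrained estimators in fixed dimension uses tangent cones (Chernoff, 1954; Geyer, 1994) or convexity (Brunel, 2025). Imaizumi and Otsu (2020) approximate the law of a general M-estimator by that of the maximizer of a Gaussian process. For fixed $K$, this literature leads one to expect agreement of the CD and IPD estimators under weak conditions. We know of no result that says how many studies can be combined when the links are unrestricted.

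This article answers that question for uniformly regular studies of bounded dimension. First, we bound the distance between the two estimators for arbitrary links and unequal sample sizes. The bound tends to zero when $K^7\log K=o(n^2)$, where $n$ is the smallest sample size. Second, we show that this condition cannot be weakened, not even in its logarithmic factor, for the CD estimator or for any other rule that does not know the external densities.

The upper bound rests on the principle that a random linear term isolates the solution of an optimization problem. This principle is familiar from Mulmuley et al. (1987), Beier and Vöcking (2006) and Suggala and Netrapalli (2020), and in qualitative form from Drusvyatskiy and Lewis (2011). Our proof uses a change of variables of the kind found in the contact-set method (Caffarelli and Cabré, 1995) and in objective perturbation (Chaudhuri et al., 2011). The sharp exponent comes from measuring isolation by a divergence with a cubic term.

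Section 2 gives the setting and the main results. Section 3 treats distributed internal data, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2. Integrated analysis under arbitrary link mappings

### 2.1 Setting and notation

There are $K+1$ independent studies, with $K\ge1$. Study $0$ is internal. Study $k$ has $n_k$ i.i.d. observations with density $h_k(v,\gamma_k^*)$, parameter set $\Gamma_k\subset\mathbb R^{p_k}$ and log-likelihood $\ell_k$. Put $n=\min_kn_k$ and $N=\sum_kn_k$. Each external study reports its maximum likelihood estimate $\hat\gamma_k$ over $\Gamma_k$ and $\hat\Sigma_k=\{-\nabla^2\ell_k(\hat\gamma_k)\}^{-1}$. If this inverse does not exist, $\hat\Sigma_k$ is defined arbitrarily. We write $|\cdot|$ for Euclidean and operator norms.

The parameter space $\Theta$ is **any set**, and the links $\xi_k:\Theta\to\Gamma_k$ are **any mappings** such that $\gamma_k^*=\xi_k(\theta^*)$ for some $\theta^*\in\Theta$ and all $k$. We also allow any penalty $\mathrm{pen}:\Theta\to[0,\infty)$. All these objects, including the densities, may change with $n$.

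**Condition A (Regular studies).** There is a constant $b\ge2$ such that, for every $k$:

- **(a)** $p_k\le b$, and $\Gamma_k$ is compact and convex, has diameter at most $b$, and contains the ball of radius $1/b$ about $\gamma_k^*$.
- **(b)** $\log h_k(v,\cdot)$ is three times continuously differentiable near $\Gamma_k$. Its first three derivatives are bounded on $\Gamma_k$ by $G_k(v)$, where $\mathbb EG_k^4\le b$. At $\gamma_k^*$ the score has mean zero and covariance $I_k=-\mathbb E\nabla^2\log h_k(v,\gamma_k^*)$.
- **(c)** $\mathbb E\log\{h_k(v,\gamma_k^*)/h_k(v,\gamma)\}\ge|\gamma-\gamma_k^*|^2/b$ for all $\gamma\in\Gamma_k$.

Condition A concerns each study separately and places no restriction on the links. For a fixed model satisfying (a) and (b), part (c) holds for some $b$ if the model is identifiable and $I_k$ is nonsingular. The condition is stronger than B1–B5 of Yu et al. (2026) in requiring compactness, fourth moments and uniformity in $k$.

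Since $\theta$ need not be identifiable, we compare parameter values through the distributions that they define. Set

$$u_k(\theta)=\sqrt{n_k}\,I_k^{1/2}\{\xi_k(\theta)-\gamma_k^*\},\qquad u(\theta)=(u_0(\theta),\dots,u_K(\theta)),$$

and define the *information distance* by $d(\theta,\theta')=|u(\theta)-u(\theta')|$. Two estimators are *equivalent* if their information distance tends to zero in probability. In the setting of Yu et al. (2026), this means that they differ by $o_p(N^{-1/2})$.

Let $Z=(Z_0,\dots,Z_K)$ be a standard normal vector with the same block structure as $u(\theta)$, and put

$$\mathcal W(\rho)=\sup\{\langle Z,u(\theta)\rangle:\ \theta\in\Theta,\ |u(\theta)|\le\rho\}.$$

**Condition B (Effective dimension).** The number $D\ge1$ satisfies $\mathrm{pen}(\theta^*)\le D$ and $\mathbb E\mathcal W(\rho)\le\rho\sqrt D$ for all $\rho\ge\sqrt D$.

**Remark 1** *Without a penalty, Condition B always holds with $D=b(K+1)$, because $\mathcal W(\rho)\le\rho|Z|$. Smaller values are often available. For finite $\Theta$, the Gaussian maximal inequality gives $D=\max(1,2\log\#\Theta)$. If $\Theta\subset\mathbb R^p$ and*

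$$c_1\sqrt N|\theta-\theta'|\le d(\theta,\theta')\le c_2\sqrt N|\theta-\theta'|\quad\text{for all }\theta,\theta'\in\Theta, \tag{1}$$

*then comparison with a linear Gaussian process by the Sudakov–Fernique inequality gives $D=p(c_2/c_1)^2$.*

### 2.2 Methodology and the error bound

The CD estimator $\tilde\theta$ and the IPD estimator $\hat\theta_{\rm IPD}$ maximize, respectively,

$$\ell_A(\theta)=\ell_0(\xi_0(\theta))-\frac12\sum_{k=1}^K\{\xi_k(\theta)-\hat\gamma_k\}^T\hat\Sigma_k^{-1}\{\xi_k(\theta)-\hat\gamma_k\}-\mathrm{pen}(\theta), \tag{2}$$

$$\ell_{\rm IPD}(\theta)=\sum_{k=0}^K\ell_k(\xi_k(\theta))-\mathrm{pen}(\theta). \tag{3}$$

Without the penalty, (2) is the criterion of Yu et al. (2026). A maximum need not be attained, so we accept any point whose criterion value is within $1/n$ of the supremum. Probabilities are inner probabilities where necessary. Define

$$\Delta=\frac{D\sqrt K+D^{7/4}(\log 2K)^{1/4}}{\sqrt n}.$$

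**Theorem 2** *Assume Conditions A and B, and let $\alpha\in(0,1)$. There are constants $c_\alpha,C_\alpha>0$, depending only on $b$ and $\alpha$, such that if $K\le c_\alpha n$, then the following statements hold with probability at least $1-\alpha$.*

**(a)** *Every choice of the two estimators satisfies $d(\tilde\theta,\hat\theta_{\rm IPD})\le C_\alpha\Delta$.*

**(b)** *If $\mathrm{pen}=0$, the closure of $u(\Theta)$ has a unique point nearest to $Z$, and both $u(\tilde\theta)$ and $u(\hat\theta_{\rm IPD})$ lie within $C_\alpha\Delta$ of it. Here $Z$ is a standard normal vector constructed on an enlargement of the sample space.*

Part (a) extends the efficiency statement of Yu et al. (2026). When $\Delta\to0$, the two estimators have asymptotically equal risk for every bounded loss that is Lipschitz in $d$. If distinct points of $\Theta$ are at distance at least a fixed constant, they coincide with probability tending to one. Part (b) takes the place of asymptotic normality, which can fail in Cases 1–3.

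Under (1) with fixed $p,c_1,c_2$ and no penalty, the theorem gives $\sqrt N|\tilde\theta-\hat\theta_{\rm IPD}|=O_p(\sqrt{K/n})$. For equal sample sizes this recovers the familiar range $K=o(\sqrt N)$, without differentiability of the links. For completely arbitrary links, taking $D=b(K+1)$ gives

$$d(\tilde\theta,\hat\theta_{\rm IPD})=O_p\big\{K^{7/4}(\log 2K)^{1/4}/\sqrt n\big\}. \tag{4}$$

The exponent has an informal explanation. A link can place one study about $\sqrt K$ standard errors from its own estimate, where the confidence density misstates the score by about $K/\sqrt n$. The random criterion has curvature at least of order $1/K$ in every direction. In the coordinate of such a displaced study, its curvature is at least of order $(K\log K)^{-1/2}$. Dividing the score error by the geometric mean of these two curvatures gives (4).

### 2.3 The sharp threshold

A *summary rule* is a $\Theta$-valued, possibly randomized, function of the internal data and model, the sample sizes, the links and the pairs $(\hat\gamma_k,\hat\Sigma_k)$. It is not told the external densities. The CD estimator is such a rule.

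**Theorem 3** *Let $n\to\infty$, and let $1\le D\le K$ satisfy $D^7\log D\ge cn^2$ for a constant $c>0$. For every $\alpha\in(0,1/2)$ there is $\beta>0$, depending only on $c$ and $\alpha$, with the following property. For all large $n$ there are a finite set $\Theta$, links, and a family of models with $n_0=\dots=n_K=n$ and $\mathrm{pen}=0$. Each model satisfies Condition A with an absolute constant $b_0$ and Condition B with the given $D$. For exact maximizers of (2) and (3):*

**(a)** *some model in the family has $\mathbb P\{d(\tilde\theta,\hat\theta_{\rm IPD})\ge\beta\}\ge1-\alpha$;*

**(b)** *for every summary rule $\check\theta$, some model in the family has $\mathbb P\{d(\check\theta,\hat\theta_{\rm IPD})\ge\beta\}\ge1/2-\alpha$.*

**Corollary 4** *Let $b\ge b_0$, $\mathrm{pen}=0$ and $n_0=\dots=n_K=n\to\infty$.*

**(a)** *The CD estimator is equivalent to the IPD estimator, uniformly over all parameter spaces, links and densities satisfying Condition A, if and only if*

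$$K^7\log K=o(n^2).$$

**(b)** *If Condition B is also imposed, with $K^{2/3}\le D\le K$, uniform equivalence holds if and only if $D^7\log D=o(n^2)$.*

*In either case, when the condition fails, no summary rule is uniformly equivalent to the IPD estimator.*

In terms of the total sample size, the threshold in (a) is of order $K\asymp N^{2/9}(\log N)^{-1/9}$.

**Remark 5** *Theorem 2 is also sharp for $D=1$. Let $2\le K=o(n)$, let all external studies have $n$ observations from $N(e^\theta-1,1)$ with $\Theta=[-1,1]$ and $\theta^*=0$, and let $\xi_0$ be constant. For exact maximizers, $d(\tilde\theta,\hat\theta_{\rm IPD})=\{3/2+o_p(1)\}\chi^2_{K-1}/\sqrt{Kn}$, which has order $\sqrt{K/n}$.*

## 3. Communication-efficient distributed estimation

Suppose that the internal sample is divided among $T$ machines, each holding $m=n_0/T$ observations. Let $\ell_{(t)}$ be the log-likelihood on machine $t$. Theorem 3 of Yu et al. (2026), following Fan et al. (2023), averages local maximizers and assumes strong convexity in $\theta$. Neither is available on an arbitrary $\Theta$. We therefore use the surrogate likelihood of Jordan et al. (2019) on one machine, which also holds the links and the summaries.

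**Algorithm 1.** Start from any $\theta_0\in\Theta$. For $s=0,1,\dots$:

1. Machine 1 broadcasts $\eta_s=\xi_0(\theta_s)$.
2. Machine $t$ returns $\nabla\ell_{(t)}(\eta_s)$. The sum of these vectors is $\nabla\ell_0(\eta_s)$.
3. Machine 1 takes $\theta_{s+1}$ to be a global maximizer, within $1/n$, of (2) with $\ell_0(\gamma)$ replaced by $T\ell_{(1)}(\gamma)-\langle T\nabla\ell_{(1)}(\eta_s)-\nabla\ell_0(\eta_s),\gamma\rangle$.

Define the homogeneity parameter

$$\delta=\sup_{\gamma\in\Gamma_0}\big|I_0^{-1/2}\{\nabla^2\ell_{(1)}(\gamma)/m-\nabla^2\ell_0(\gamma)/n_0\}I_0^{-1/2}\big|.$$

Under Condition A, $\delta=O_p(m^{-1/2})$ by the maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

**Theorem 6** *Under the assumptions of Theorem 2, there is $C'_\alpha$, depending only on $b$ and $\alpha$, such that the following holds with probability at least $1-\alpha$. If $C'_\alpha D\delta\le1/2$, then for every starting point and every $S\ge1$,*

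$$d(\theta_S,\hat\theta_{\rm IPD})\le C'_\alpha\big\{(C'_\alpha D\delta)^S\sqrt N+\Delta\big\}.$$

Thus, if $m/D^2\to\infty$, then $O(\log N)$ rounds attain the accuracy of Theorem 2 with no convexity assumption. The theorem gives convergence to within $O(\Delta)$, and does not assert convergence to an exact maximizer.

## 4. Discussion and conclusions

For uniformly regular studies of bounded dimension, agreement between the CD and IPD estimators needs no regularity of the links. The price is a limit on the number of studies, and Corollary 4 identifies that limit exactly.

The threshold is a worst case over links. For a specific smooth design, or for a single common parameter, results such as those of Gu and Chen (2022) permit more studies. We have proved sharpness for bounded $D$ and for $K^{2/3}\le D\le K$, but not between these ranges. Theorem 3 concerns reproducing the IPD estimator. It does not compare risks, and part (b) does not apply to an analyst who knows the external densities.

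We have not treated working covariance matrices or variance estimation, which Theorem 2 of Yu et al. (2026) also addresses. Finally, global maximization of (2) or (3) can be computationally hard for complicated links.

## Appendix A. Proofs

Throughout, $C$ denotes constants depending only on $b$, and $c_\alpha,C_\alpha$ may also depend on $\alpha$. Their values may change between occurrences.

### A.1 Two lemmas

For a convex, continuously differentiable function $\psi$, write $\mathcal D_\psi(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle\ge0$.

**Lemma 7** *Let $\mathcal C$ be a nonempty closed subset of $\{u:|u|\le\rho\}\times[0,\infty)$. Let $\mathcal G$ be the set of vectors $y$ for which some $(x,t)\in\mathcal C$ satisfies*

$$s-\langle y,u\rangle\ge t-\langle y,x\rangle+\mathcal D_\psi(u,x)\quad\text{for all }(u,s)\in\mathcal C. \tag{A.1}$$

*Then $\mathcal G$ is closed, and for a standard normal vector $Z$,*

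$$\mathbb P(Z\notin\mathcal G)\le\mathbb E\sup_{(x,t)\in\mathcal C}\Big\{\langle Z,\nabla\psi(x)\rangle+\tfrac12|\nabla\psi(x)|^2\Big\}.$$

*Proof.* First let $\mathcal C=\{(x_i,t_i)\}$ be finite. We may assume that the $x_i$ are distinct, by keeping the smallest $t$ for each. Let $O_i$ be the set of $y$ for which $i$ is the unique minimizer of $t_j-\psi(x_j)-\langle y,x_j\rangle$. These sets partition the space up to a null set. Put $g_i=\nabla\psi(x_i)$. For $y\in O_i$ and $j\ne i$,

$$t_j-\langle y+g_i,x_j\rangle>t_i-\langle y+g_i,x_i\rangle+\mathcal D_\psi(x_j,x_i).$$

Hence $O_i+g_i\subset\mathcal G$. The translates $O_i+g_i$ are disjoint, because on each of them $i$ is the unique minimizer of $t_j-\langle\cdot,x_j\rangle$. Therefore

$$\mathbb P(Z\in\mathcal G)\ge\sum_i\mathbb E\big[1_{O_i}(Z)\exp\{-\langle Z,g_i\rangle-|g_i|^2/2\}\big],$$

and $e^{-a}\ge1-a$ gives the claim.

In general, take increasing finite sets $\mathcal C_i\subset\mathcal C$ with dense union, and let $\mathcal G_i$ be the corresponding sets of vectors. Suppose $y\in\mathcal G_i$ for infinitely many $i$. The associated points $(x,t)$ are bounded, by (A.1) applied to a fixed point of $\mathcal C_1$. Any limit point of them satisfies (A.1) on all of $\mathcal C$. Thus $\limsup_i\mathcal G_i\subset\mathcal G$, and the same compactness argument shows that $\mathcal G$ is closed. Fatou's lemma gives $\mathbb P(Z\in\mathcal G)\ge\limsup_i\mathbb P(Z\in\mathcal G_i)$. ∎

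Let $U_k$ be the image of $\Gamma_k$ under $\gamma\mapsto u=\sqrt{n_k}I_k^{1/2}(\gamma-\gamma_k^*)$. On $U_k$, define $q_k(u)=\ell_k(\gamma_k^*)-\ell_k(\gamma)$. For $k\ge1$, let $\tilde q_k(u)$ be $\frac12(\gamma-\hat\gamma_k)^T\hat\Sigma_k^{-1}(\gamma-\hat\gamma_k)$ minus its value at $\gamma_k^*$. Put $\tilde q_0=q_0$ and $\bar q_k(u)=|u|^2/2-\langle Z_k,u\rangle$. Let $\kappa=1/(2b^2)\le1/8$.

**Lemma 8** *Under Condition A, one can construct independent standard normal vectors $Z_k$, variables $B_k\ge0$ with $\mathbb EB_k^2\le C/n$, and events $\mathcal E_k$ with $\mathbb P(\mathcal E_k^c)\le C/n$, as follows. On $\mathcal E_k$, each $f\in\{q_k,\tilde q_k,\bar q_k\}$ satisfies, for all $u\in U_k$,*

$$|\nabla f(u)-(u-Z_k)|\le B_k+C|u|^2/\sqrt n, \tag{A.2}$$

$$f(u)\ge\kappa|u|^2-\langle Z_k,u\rangle-B_k|u|. \tag{A.3}$$

*Proof.* The eigenvalues of $I_k$ lie in $[2/b,b]$. Put $S_k=-\nabla q_k(0)$ and $H_k=\nabla^2q_k(0)$, and let $I$ be the identity matrix. Condition A(b) gives $\mathbb E|S_k|^4\le C$ and $\mathbb E|H_k-I|^4\le C/n_k^2$.

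We use Theorem 1 of Bonis (2020). It states that if $X_1,\dots,X_M\in\mathbb R^p$ are i.i.d. with mean zero, identity covariance and finite fourth moment, then the 2-Wasserstein distance between $M^{-1/2}\sum_iX_i$ and a standard normal vector is at most

$$14\,p^{1/4}\,\big\|\mathbb E(X_1X_1^T|X_1|^2)\big\|_{\rm HS}^{1/2}\,M^{-1/2}.$$

We can therefore construct $Z_k$, independently over $k$, with $\mathbb E|S_k-Z_k|^2\le C/n_k$. For a sufficiently large $C$, set

$$B_k=|S_k-Z_k|+\sqrt{n_k}\,|H_k-I|^2+C|S_k|^2/\sqrt{n_k}.$$

Then $\mathbb EB_k^2\le C/n$.

Let $\mathcal E_k$ be the event that the sample mean of $G_k$ is at most $2b$, that $|S_k|\le c_0\sqrt{n_k}$, and that $\sup_{U_k}|\nabla^2q_k-\mathbb E\nabla^2q_k|\le\kappa$. Here $c_0$ is a small constant depending on $b$. Chebyshev's inequality gives $\mathbb P(\mathcal E_k^c)\le C/n$. For the supremum, apply it on a net of $\Gamma_k$ whose size depends only on $b$, and use the Lipschitz bound supplied by $G_k$. On $\mathcal E_k$ we also have $|\nabla^3q_k|\le C/\sqrt{n_k}$.

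Taylor's formula and $|H_k-I||u|\le\sqrt{n_k}|H_k-I|^2+|u|^2/\sqrt{n_k}$ now give (A.2) for $q_k$. Condition A(c) gives $\mathbb Eq_k(u)\ge2\kappa|u|^2$. The function $q_k-\mathbb Eq_k$ vanishes at $0$, has gradient $-S_k$ there, and has Hessian of norm at most $\kappa$. Hence $q_k(u)\ge\kappa|u|^2-\langle S_k,u\rangle$, which implies (A.3) for $q_k$.

It follows that the minimizer $\hat u_k$ of $q_k$ satisfies $|\hat u_k|\le|S_k|/\kappa$. For small $c_0$, it is an interior point and $|\nabla^2q_k(\hat u_k)-I|\le1/2$. For $k\ge1$, the function $\tilde q_k$ is the second-order Taylor polynomial of $q_k$ at $\hat u_k$, up to a constant. Thus

$$|\nabla\tilde q_k(u)-\nabla q_k(u)|\le C(|u|^2+|S_k|^2)/\sqrt{n_k},$$

which gives (A.2) for $\tilde q_k$. Moreover $\tilde q_k(u)\ge|u|^2/4+\langle\nabla\tilde q_k(0),u\rangle$, so (A.2) at $u=0$ gives (A.3). Both inequalities are immediate for $\bar q_k$. ∎

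### A.2 Proof of Theorem 2

Let $Q(\theta)=\sum_kf_k(u_k(\theta))+\mathrm{pen}(\theta)$, where $(f_k)$ is one of the families $(q_k)$, $(\tilde q_k)$ and $(\bar q_k)$. The first two choices give $-\ell_{\rm IPD}$ and $-\ell_A$, up to constants. We show that, with probability at least $1-\alpha$, there is one point $u^\circ$ such that all three choices satisfy

$$Q(\theta)-\inf Q\ge\frac\lambda4\big\{|u(\theta)-u^\circ|^2-C_\alpha\Delta^2\big\}\quad\text{for all }\theta\in\Theta, \tag{A.4}$$

where $\lambda=c_\alpha/D$.

*Step 1: distant points.* Write $B=(B_0,\dots,B_K)$. If $K/n$ is small enough, then with probability at least $1-\alpha/2$ all the events $\mathcal E_k$ occur and $|B|^2\le C_\alpha K/n\le1$.

Put $\rho=64\sqrt D/(\kappa\alpha)$. Suppose some $u\in u(\Theta)$ has $|u|>\rho$ and $\langle Z,u\rangle>\kappa|u|^2/4$. Then $\mathcal W(2^{i+1}\rho)>\kappa4^i\rho^2/4$ for some $i\ge0$. Since $\mathcal W\ge0$, Markov's inequality and Condition B bound the probability of this by $16\sqrt D/(\kappa\rho)=\alpha/4$.

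Outside these exceptional events, (A.3) gives $Q(\theta)\ge\kappa|u(\theta)|^2/2$ whenever $|u(\theta)|>\rho$. Also $\inf Q\le Q(\theta^*)\le D\le\kappa\rho^2/4$. Hence, for any $u^\circ$ with $|u^\circ|\le\rho$,

$$Q(\theta)-\inf Q\ge\frac\kappa4|u(\theta)|^2\ge\frac\kappa{16}|u(\theta)-u^\circ|^2\quad\text{if }|u(\theta)|>\rho. \tag{A.5}$$

*Step 2: isolation.* Let $\mathcal C$ be the closure of

$$\big\{\big(u(\theta),\ |u(\theta)|^2/2+\mathrm{pen}(\theta)\big):\ |u(\theta)|\le\rho\big\}.$$

Apply Lemma 7 with

$$\psi(u)=\frac\lambda2|u|^2+\frac\mu3\sum_{k=0}^K|u_k|^3,\qquad\mu=\frac{\lambda}{\sqrt{\log2K}}.$$

The $k$th block of $\nabla\psi(x)$ is $\lambda x_k+\mu|x_k|x_k$. The failure probability is therefore at most

$$\lambda\,\mathbb E\mathcal W(\rho)+\mu\rho^2\,\mathbb E\max_k|Z_k|+\tfrac12(\lambda\rho+\mu\rho^2)^2.$$

We have $\mathbb E\max_k|Z_k|\le C\sqrt{\log2K}$ and $\rho^2=C_\alpha D$. For $\lambda=c_\alpha/D$ with $c_\alpha$ small, this probability is at most $\alpha/4$ and $\lambda\le\kappa/4$. Let $(u^\circ,t)$ be the point supplied by the lemma.

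Fix $\theta$ with $u=u(\theta)$ and $|u|\le\rho$. Write $e=u-u^\circ$ and $\nu_k=\max(|u_k|,|u_k^\circ|)$. The Hessian of $|x|^3/3$ is at least $|x|I$. By the triangle inequality,

$$\int_0^1(1-s)|u_k^\circ+se_k|\,ds\ge\nu_k\int_{1/2}^1(1-s)(2s-1)\,ds=\frac{\nu_k}{24}.$$

This is direct when $\nu_k=|u_k|$. When $\nu_k=|u_k^\circ|$, integration over $[0,1/2]$ gives the larger bound $5\nu_k/24$. Consequently,

$$\mathcal D_\psi(u,u^\circ)\ge\frac\lambda2|e|^2+\frac\mu{24}\sum_k\nu_k|e_k|^2. \tag{A.6}$$

*Step 3: the remainder.* Let $\mathcal R(u)=\sum_k\{f_k(u_k)-\bar q_k(u_k)\}$. This function is continuous and $(u^\circ,t)\in\mathcal C$, so $\inf Q\le t-\langle Z,u^\circ\rangle+\mathcal R(u^\circ)$. The sets $U_k$ are convex, so (A.2) gives

$$|\mathcal R(u)-\mathcal R(u^\circ)|\le\sum_k\big(B_k+C\nu_k^2/\sqrt n\big)|e_k|.$$

We bound the two parts by

$$|B||e|\le\frac\lambda4|e|^2+\frac{|B|^2}\lambda,\qquad\frac{C\nu_k^2|e_k|}{\sqrt n}\le\frac\mu{24}\nu_k|e_k|^2+\frac{6C^2\nu_k^3}{\mu n}.$$

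Since $\sum_k\nu_k^3\le2\rho^3$, (A.1) and (A.6) yield

$$Q(\theta)-\inf Q\ge\frac\lambda4\Big\{|e|^2-\frac{4|B|^2}{\lambda^2}-\frac{C\rho^3}{\lambda\mu n}\Big\}.$$

The last two terms in braces are at most $C_\alpha D^2K/n$ and $C_\alpha D^{7/2}\sqrt{\log2K}/n$. Together with (A.5), this proves (A.4).

*Step 4: conclusion.* If $Q(\theta)\le\inf Q+1/n$, then (A.4) and $D/n\le\Delta^2$ give $|u(\theta)-u^\circ|\le C_\alpha\Delta$. This proves (a). If $\mathrm{pen}=0$, then $t=|u^\circ|^2/2$. Inequalities (A.1), (A.6) and (A.5), applied to $(\bar q_k)$, show that $u^\circ$ is the unique minimizer of $|u|^2/2-\langle Z,u\rangle$ over the closure of $u(\Theta)$. This proves (b). ∎

### A.3 Proof of Theorem 3

*Step 1: the models.* Let $L$ be the largest even integer not exceeding $\min(D/4,n^{3/10})$. Define $z$ by $\mathbb P\{N(0,1)>z\}=1/L$, and put $R=\sqrt L/4$ and $\eta=n^{-1/6}$. Then $z^2\sim2\log L$, and

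$$L^{7/4}z^{1/2}\ge c'\sqrt n,\qquad\eta Rz\to0,\qquad\frac{L\log^3n}{\eta\sqrt n}\to0, \tag{A.7}$$

where $c'>0$ depends only on $c$.

Every study has $\Gamma_k=[-1,1]$ and $\gamma_k^*=0$. Select four groups of $L$ external studies. All studies outside group 1 follow $N(\gamma,1)$. In a *curved model*, study $j$ of group 1 follows $N(a_j(e^\gamma-1),1)$. In a *flat model*, it follows $N(a_j\gamma,1)$. In both, $|\log a_j|\le\eta/2$. These models form the family, and they satisfy Condition A with an absolute constant.

Let $X,W,Y,V\in\mathbb R^L$ be $\sqrt n$ times the sample means in the four groups. They are independent standard normal vectors. By the Gumbel limit, we can fix $A\ge1$, depending only on $\alpha$, such that $|\max_jX_j-z|\le A/z$ with probability at least $1-\alpha/8$ for large $L$.

*Step 2: the links.* Fix $\beta\in(0,1/4]$, to be chosen later. Put

$$\tau^2=\frac{\beta Rz}{20AL},\qquad J=\Big\lfloor\frac R{8\tau}\Big\rfloor,\qquad s_r=\frac R2+2\tau r,\qquad w_r=\sqrt{R^2-s_r^2}\quad(|r|\le J).$$

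Then $s_r\in[R/4,3R/4]$, $J/\sqrt L\to\infty$ and $J/L\to0$. Differentiating $\sqrt{R^2-s^2}$ gives

$$|w_{r+1}-w_r|\le\frac{6\tau}{\sqrt7},\qquad|2w_r-w_{r-1}-w_{r+1}|\le\frac{14\tau^2}R. \tag{A.8}$$

The set $\Theta$ consists of $\theta^*$, at which all links vanish, and all tuples $(j,l,\sigma,\omega)$ such that $1\le j,l\le L$, $\sigma,\omega\in\{-1,1\}^L$ and $r=\frac12\sum_i\sigma_i$ satisfies $|r|\le J$. At such a tuple:

- study $j$ of group 1 has parameter $\log\{1+(z+s_r)/\sqrt n\}$;
- study $l$ of group 2 has parameter $(z+w_r)/\sqrt n$;
- groups 3 and 4 have parameter vectors $\beta\sigma/\sqrt n$ and $\omega/\sqrt n$;
- all other parameters are zero.

For large $n$, these values lie in $[-1,1]$, and distinct points of $\Theta$ are at information distance at least $\beta$. The set $u(\Theta)$ lies in a subspace of dimension $4L\le D$, so Condition B holds.

*Step 3: the IPD maximizer.* Fix a curved model. All bounds below are uniform in $(a_j)$. Put $\chi_j(t)=(a_j-1)tX_j-(a_j^2-1)t^2/2$. Since $s_r^2+w_r^2=R^2$, the IPD log-likelihood ratio against $\theta^*$ equals

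$$(z+s_r)(X_j-z)+(z+w_r)(W_l-z)+\chi_j(z+s_r)+\beta\langle Y,\sigma\rangle+\langle V,\omega\rangle+z^2-\frac{R^2+\beta^2L+L}2. \tag{A.9}$$

Order the entries of $Y$ as $Y_{(1)}>\dots>Y_{(L)}$. Let $\mathcal H$ be the event on which:

- $|\max X-z|\le A/z$ and $|\max W-z|\le A/z$;
- all entries of $X,W,Y,V$ are at most $2z$ in absolute value, and $\sum_i|V_i|\ge3L/4$;
- $2J/L\le Y_{(L/2-J+1)}\le1$ and $-1\le Y_{(L/2+J)}\le-2J/L$.

The number of $Y_i$ exceeding $2J/L$ is binomial, with mean $L/2-\{2/\sqrt{2\pi}+o(1)\}J$ and standard deviation $o(J)$. Chebyshev's inequality and symmetry show that the third requirement has probability tending to one. So does the second, by a union bound and the law of large numbers. Thus $\mathbb P(\mathcal H^c)\le\alpha/4+o(1)$.

On $\mathcal H$, the estimates $\hat\gamma_k$ in the four groups are interior. For $0\le t\le R$ we have $|\chi_j(t)|\le3\eta R^2$ and $|\chi_j'(t)|\le4\eta R$. The best tuple with $r=0$ gives (A.9) a value of at least $3L/4-9L/16-o(L)>0$. Hence the IPD maximizer is a tuple $(j,l,\sigma,\omega)$.

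At this tuple, $W_l=\max W$, and $\sigma$ is positive exactly on the $L/2+r$ largest entries of $Y$. Comparison with the index of $\max X$ gives $\max X-X_j\le24\eta R=o(1/z)$. In particular,

$$|X_j-z|\le2A/z. \tag{A.10}$$

For any $j$ and $-J\le r<J$, define

$$F_{j,r}=2\beta Y_{(L/2+r+1)}+2\tau(X_j-z)+(w_{r+1}-w_r)(\max W-z)+\chi_j(z+s_{r+1})-\chi_j(z+s_r).$$

This is the increase in (A.9) when the next sign is switched, so that $r$ becomes $r+1$. For the selected $j$, the terms after the first total at most $7\tau A/z$ in absolute value, by (A.7), (A.8) and (A.10). For large $n$ we have $J\ge R/(10\tau)$, and so $4\beta J/L\ge8\tau A/z$. It follows that $F_{j,-J}>0>F_{j,J-1}$. The selected pair $(j,r)$ therefore satisfies

$$|r|<J,\qquad F_{j,r-1}\ge0. \tag{A.11}$$

*Step 4: disagreement with the CD maximizer.* Outside group 1, the contributions to (2) and (3) agree up to constants on $\mathcal H$. For study $j$ of group 1, put $M_j=a_j+X_j/\sqrt n$. Then $\hat\gamma_j=\log(M_j/a_j)$ and $\hat\Sigma_j^{-1}=nM_j^2$. At $\gamma=\log(1+t/\sqrt n)$, its CD contribution minus its IPD contribution is, up to a constant,

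$$g_j(t)=\frac{nM_j^2}2\{y^2-\log^2(1+y)\},\qquad y=\frac{a_jt-X_j}{\sqrt n\,M_j}.$$

For $z+R/4\le t\le z+3R/4$, we have $y\to0$ and $a_jt-X_j\ge R/5$ on $\mathcal H$. Hence

$$g_j'(t)=\sqrt n\,a_jM_j\Big\{y-\frac{\log(1+y)}{1+y}\Big\}=\Big\{\frac32+o(1)\Big\}\frac{(a_jt-X_j)^2}{\sqrt n}\ge\frac{R^2}{25\sqrt n}.$$

If the IPD maximizer also maximizes (2), switching the next sign cannot increase (2). This forces

$$F_{j,r}\le-\epsilon,\qquad\epsilon=\frac{\tau R^2}{25\sqrt n}. \tag{A.12}$$

We now bound the probability that some pair $(j,r)$ satisfies (A.10)–(A.12). Let $\mathcal H'$ be the part of $\mathcal H$ that involves only $(Y,W)$, and put $\zeta_r=Y_{(L/2+r)}-Y_{(L/2+r+1)}$. The difference $F_{j,r-1}-F_{j,r}$ does not depend on $X$. On $\mathcal H'$,

$$F_{j,r-1}-F_{j,r}\le2\beta\zeta_r+\frac{14\tau^2A}{Rz}+12\eta\tau^2\le\beta\Big(2\zeta_r+\frac1L\Big).$$

Both $F_{j,r-1}$ and $F_{j,r}$ are affine in $X_j$ with slope $2\tau a_j\ge\tau$. Given $(Y,W)$, conditions (A.11) and (A.12) therefore confine $X_j$ to an interval of length at most

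$$\frac{\{\beta(2\zeta_r+1/L)-\epsilon\}_+}{\tau}\le\frac{\beta^2(2\zeta_r+1/L)^2}{\tau\epsilon}.$$

Let $\varphi$ be the standard normal density. On the range (A.10), it is at most $e^{2A}\varphi(z)\le2e^{2A}z/L$. On $\mathcal H'$, the gap $\zeta_r$ is at most $1/\varphi(1)$ times a spacing of $L$ uniform order statistics. Such a spacing has second moment $2/\{(L+1)(L+2)\}$, so $\mathbb E(\zeta_r^21_{\mathcal H'})\le C/L^2$.

Sum over the $L$ values of $j$ and the fewer than $2J$ values of $r$. The probability that $\mathcal H$ occurs and the two criteria have a common maximizer is at most

$$C_A\frac{Jz\beta^2}{\tau\epsilon L^2}\le C_A\frac{\beta}{L\epsilon}\le C_A\frac{\sqrt{\beta n}}{L^{7/4}z^{1/2}}\le\frac{C_A\sqrt\beta}{c'},$$

where $C_A$ denotes constants depending only on $A$. Choose $\beta$ so that the last quantity is at most $\alpha/4$. For large $n$, the maximizers differ with probability at least $1-\alpha$ in every curved model. This proves (a).

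*Step 5: all summary rules.* We use Le Cam's method with two mixtures. Draw $\log a_j$ independently and uniformly from $[-\eta/2,\eta/2]$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting mixtures of flat and curved models.

Encode the summary of study $j$ in group 1 by $x=\hat\gamma_j$ and $\phi=-\frac12\log(n\hat\Sigma_j)$. For $|x|<1$, we have $\phi=\log a_j$ in a flat model and $\phi=\log a_j+x$ in a curved one. The densities of $(x,\phi)$ on this range are, respectively,

$$\frac{\sqrt n\,e^\phi}\eta\,\varphi(\sqrt n\,e^\phi x)\,1\{|\phi|\le\eta/2\},\qquad\frac{\sqrt n\,e^\phi}\eta\,\varphi\big(\sqrt n\,e^\phi(1-e^{-x})\big)\,1\{|\phi-x|\le\eta/2\}.$$

Consider the set where $|x|\le\log n/\sqrt n$ and $|\phi|\le\eta/2-\log n/\sqrt n$. Its $\mathbb P_0$-probability is $1-O\{\log n/(\eta\sqrt n)\}$. On it, the ratio of the two densities is $1+O(\log^3n/\sqrt n)$. All other inputs of a summary rule are independent of group 1 and have the same law under both mixtures. By (A.7), the total variation distance between the two laws of the full input is $O\{L\log^3n/(\eta\sqrt n)\}=o(1)$.

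Break ties in (2) by a fixed order, so that $\tilde\theta$ is a function of this input. Under $\mathbb P_0$, the log-likelihoods are quadratic, so $\tilde\theta=\hat\theta_{\rm IPD}$ with probability tending to one. Thus, for any summary rule,

$$\begin{aligned}\mathbb P_0(\check\theta\ne\hat\theta_{\rm IPD})+\mathbb P_1(\check\theta\ne\hat\theta_{\rm IPD})&\ge\mathbb P_1(\check\theta\ne\tilde\theta)+\mathbb P_1(\check\theta\ne\hat\theta_{\rm IPD})-o(1)\\&\ge\mathbb P_1(\tilde\theta\ne\hat\theta_{\rm IPD})-o(1)\ge1-\alpha-o(1).\end{aligned}$$

For large $n$, one of the two mixtures has error probability at least $1/2-\alpha$, and hence so does one of its components. Distinct points are at distance at least $\beta$, which proves (b). ∎

### A.4 Proof of Corollary 4 and Remark 5

For sufficiency in part (a) of the corollary, use Theorem 2 with $D=b(K+1)$. In part (b), the inequality $K\le D^{3/2}$ gives $\Delta\le CD^{7/4}(\log2D)^{1/4}/\sqrt n$. In both cases the stated condition implies $\Delta\to0$ and $K/n\to0$. If the condition fails, apply Theorem 3 along a subsequence, taking $D=K$ in part (a).

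For Remark 5, let $M_k$ be one plus the sample mean of study $k$. Let $\bar M$ be the average of $M_1,\dots,M_K$, and put $e_k=M_k/\bar M-1$. Then $\sum_ke_k=0$, $\max_k|e_k|=o_p(1)$, and $n\bar M^2\sum_ke_k^2$ has the $\chi^2_{K-1}$ distribution. With probability tending to one, $\hat\theta_{\rm IPD}=\log\bar M$ and $\tilde\theta=\sum_kM_k^2\log M_k/\sum_kM_k^2$. Hence

$$\tilde\theta-\hat\theta_{\rm IPD}=\frac{\sum_k(1+e_k)^2\log(1+e_k)}{\sum_k(1+e_k)^2}=\frac{3/2+o_p(1)}K\sum_ke_k^2.$$

Multiplying by $\sqrt{Kn}$ gives the claim. ∎

### A.5 Proof of Theorem 6

Work on the event (A.4), with $Q=-\ell_A$ up to a constant, and put $r_s=d(\theta_s,\tilde\theta)$. As a function of $u_0$, the difference between the surrogate and $\ell_0$ has zero gradient at $u_0(\theta_s)$ and Hessian of norm at most $\delta$. On the segment from $u_0(\tilde\theta)$ to $u_0(\theta_{s+1})$, its gradient thus has norm at most $\delta(r_s+r_{s+1})$. The definition of $\theta_{s+1}$ gives

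$$Q(\theta_{s+1})-Q(\tilde\theta)\le\delta r_{s+1}(r_s+r_{s+1})+1/n.$$

By (A.4) and $|u(\tilde\theta)-u^\circ|\le C_\alpha\Delta$, the left side is at least $\lambda r_{s+1}^2/8-C_\alpha\lambda\Delta^2$. If $\delta\le\lambda/32$, it follows that

$$r_{s+1}\le(16\delta/\lambda)\,r_s+C_\alpha\Delta,\qquad16\delta/\lambda\le1/2.$$

Condition A(a) and the bound on $I_k$ give $r_0\le C\sqrt N$. Iterating, recalling that $\lambda=c_\alpha/D$, and applying Theorem 2(a) completes the proof. ∎
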